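# Asymptotically Exact Regret of Follow-the-Perturbed-Leader with Geometric Resampling against Adaptive Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

How much can a better loss estimator improve Follow-the-Perturbed-Leader (FTPL) in $K$-armed bandits? We answer this for adaptive adversaries and learning rate $c/\sqrt t$, as the horizon $T\to\infty$ with $K$ fixed. The perturbation belongs to a heavy-tailed class containing the Fréchet and Pareto distributions with finite mean. We give a variational formula for the exact leading constant of the worst-case regret under Geometric Resampling (GR) and Conditional Geometric Resampling (CGR). We also determine the smallest constant attainable by any unbiased estimator with the usual second-moment bound. After tuning $c$, it is smaller than that of GR by a factor tending to $2\sqrt2$ as $K\to\infty$. A centered version of CGR comes within $\sqrt{1+1/n}$ of this optimum in $O(nK\log K)$ expected time per round. For Fréchet perturbations with shape 2, it keeps the Best-of-Both-Worlds guarantee, and the optimal coefficient of $\sqrt{KT}$ lies between $2.17$ and $3.07$ for large $K$. The known bound for CGR is $17.37$. For the same perturbation and $K\ge4$, the resampling cap $K\log t$ of biased CGR can be lowered to $\frac K2\log t$, but not to $\frac{K-1}2\log t$.

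## 1. Introduction

In a multi-armed bandit problem, a player repeatedly picks one of $K$ arms and sees only the loss of that arm. Over $T$ rounds, the best possible pseudo-regret has order $\sqrt{KT}$ for adversarial losses (Auer et al., 2002; Audibert & Bubeck, 2009) and order $\log T$ for i.i.d. losses (Lai & Robbins, 1985). A policy attaining both rates has a Best-of-Both-Worlds (BOBW) guarantee. The standard example is Tsallis-INF (Zimmert & Seldin, 2021). The leading term of its adversarial bound is $4\sqrt{KT}$ with the Importance-Weighted (IW) loss estimator and $2\sqrt{KT}$ with a reduced-variance estimator.

Follow-the-Perturbed-Leader (FTPL) with suitable Fréchet-type perturbations also has this guarantee (Honda et al., 2023; Lee et al., 2024). FTPL never computes its arm-selection probabilities, so it estimates their inverses by Geometric Resampling (GR; Neu & Bartók, 2016).

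Chen, Lee & Honda (2025) introduced Conditional Geometric Resampling (CGR), which cuts the expected cost of a round from $O(K^2)$ to $O(K\log K)$. CGR also has smaller variance, and they used this to lower the coefficient of $\sqrt{KT}$ in the regret bound from $17.8$ to $17.37$. They further showed that one variant may be stopped after $(K\vee4)\log t$ trials. They left open the design of a reduced-variance estimator for FTPL.

These results are all upper bounds. They do not tell us how much regret resampling really costs, how much another estimator could save, or whether the cap is needed.

**Contribution of the Paper.** We answer these questions for adaptive adversaries, the learning rate $c/\sqrt t$ and the regular perturbations of Section 2.1. The leading constants refer to $T\to\infty$ with $K$ fixed.

- We find the exact leading constant of the worst-case regret under IW, GR and CGR (Theorem 3).
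- We find the smallest constant over all unbiased estimators with the usual second-moment bound, and attain it with a reduced-variance version of CGR (Theorem 4). For Fréchet perturbations with shape 2, this estimator keeps the BOBW guarantee (Theorem 7).
- For Fréchet perturbations with shape 2 and $K\ge4$, we find the exact threshold for a logarithmic cap. It is just under half the cap of Chen et al. (Theorem 6).

All lower bounds come from one adversary, which slightly raises the loss of the arm played in the previous round. Table 1 gives numerical consequences. Appendix A discusses related work and the sources of our techniques.

*Table 1.* Asymptotic coefficient of $\sqrt{KT}$ with tuned $c$. Here $\mathcal F_2$ is the Fréchet distribution with shape 2. The lower bounds hold for all sufficiently large $K$. Those in the last row hold for every admissible estimator (Section 2.2).

| Estimator | Known upper bound, $\mathcal F_2$ | New upper bound, $\mathcal F_2$ | Lower bound, $\mathcal F_2$ | Lower bound, any regular perturbation |
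|---|---|---|---|---|
| GR | 17.8 | 8.69 | 6.13 | 4.44 |
| CGR I / CGR II | 17.8 / 17.37 | 8.69 | 5.31 | 3.84 |
| IW with exact probabilities | – | 6.14 | 4.34 | 3.14 |
| Centered CGR, $n_t\to\infty$ | – | 3.07 | 2.17 | 1.57 |

## 2. Problem Setup

Let $K\ge2$. In round $t$ the adversary chooses $\ell_t\in[0,1]^K$, and the player draws an arm $I_t$ and observes $\ell_{t,I_t}$. The adversary may use $I_1,\dots,I_{t-1}$ and its own randomness. It sees neither the perturbations nor the resampling. The pseudo-regret is

$$\mathcal R(T)=\max_{j\in[K]}\mathbb E\sum_{t=1}^T(\ell_{t,I_t}-\ell_{t,j}),$$

and $\mathcal R^*(T)\ge0$ is its supremum over adversaries. In the stochastic setting the $\ell_t$ are i.i.d. with a unique best arm $i^*$, gaps $\Delta_i$, and smallest positive gap $\Delta_{\min}$.

Let $\mathcal H_t$ contain everything generated before round $t$, and put $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal H_t,\ell_t]$. For a vector $\lambda$, write $\|\lambda\|$ for the maximum norm, $\underline\lambda=\lambda-\mathbf 1\min_i\lambda_i$, and $|\lambda|=\max_i\lambda_i-\min_i\lambda_i$. A function is *shift invariant* if adding a multiple of $\mathbf 1$ to its argument leaves it unchanged.

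### 2.1. Follow-the-Perturbed-Leader

Let $\mathcal D$ be a distribution on $[0,\infty)$ with distribution function $F=1-\bar F$. We call $\mathcal D$ *regular* if it has a finite mean and a density $f$, continuous and positive on $(0,\infty)$, such that for some $A$,

$$f(x)\le \frac{A\,\bar F(x)}{1+x}\qquad(x\ge0).$$

Fréchet and shifted Pareto distributions with shape greater than one are regular. This includes $\mathcal F_2$, for which $F(x)=e^{-1/x^2}$.

Given loss estimates $\hat\ell_s$, put $\hat L_t=\sum_{s<t}\hat\ell_s$, $\eta_t=c/\sqrt t$ and $\lambda_t=\eta_t\hat L_t$. FTPL draws a fresh $r_t\sim\mathcal D^K$ and plays $I_t=\arg\max_i(r_{t,i}-\lambda_{t,i})$. We write $w_t=\phi(\lambda_t)$ for the conditional distribution of $I_t$.

For $r\sim\mathcal D^K$ and $I=\arg\max_i(r_i-\lambda_i)$, define

$$\Phi(\lambda)=\mathbb E\max_i(r_i-\lambda_i)-\mathbb Er_1,\qquad H=\nabla^2\Phi,\qquad \rho_i=\frac{H_{ii}}{\phi_i},$$

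$$S(\lambda)=\sum_i\rho_i(\lambda),\qquad P(\lambda)=\Phi(\lambda)+\langle\phi(\lambda),\lambda\rangle=\mathbb E[r_I]-\mathbb E[r_1].$$

The functions $S$ and $P$ measure stability and penalty. We have $\nabla\Phi=-\phi$, so the Bregman divergence of $\Phi$ is

$$D(\lambda,x)=\Phi(\lambda+x)-\Phi(\lambda)+\langle\phi(\lambda),x\rangle .$$

### 2.2. Loss Estimators

GR redraws the perturbation until $I_t$ wins again. CGR redraws it conditionally on an event that is necessary for such a win. Let $\sigma_i=\#\{j:\lambda_j\le\lambda_i\}$. By Chen et al. (2025, Lemmas 1–3), given $I_t=i$, the number $M_t$ of trials is geometric with success probability $q_i(\lambda_t)$, where

$$q_i=\phi_i\ \ \text{(GR)},\qquad q_i=\sigma_i\phi_i\ \ \text{(CGR I)},\qquad q_i=\frac{\sigma_i\phi_i}{1-F(\underline\lambda_i)^{\sigma_i}}\ \ \text{(CGR II)}.$$

The estimate is $\hat\ell_t=\ell_{t,i}\,\xi_t\,e_i/w_{t,i}$ with $\xi_t=q_iM_t$. The IW estimator is the case $q_i=1$. Since $\mathbb P(\xi_t>x)\le e^{1-x}$, conditionally on the past and on $I_t=i$ we have

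$$\mathbb E\xi_t=1,\qquad \mathbb E\xi_t^2=2-q_i,\qquad \mathbb E\xi_t^k\le e\,k!.\tag{1}$$

A *cap* $G_t$ replaces $M_t$ by $\min\{M_t,G_t\}$. This decreases $\xi_t$ and gives

$$\mathbb E_t\hat\ell_{t,i}=\big(1-(1-q_i(\lambda_t))^{G_t}\big)\ell_{t,i}.\tag{2}$$

We use two more facts from that paper. CGR I needs at most $1+\log K$ trials in expectation (their Lemma 2). For $\mathcal F_2$, CGR II has $q_i\ge1/(K\vee4)$ (their Lemma 3 and Appendix C.2).

Our general lower bound covers any vector $\hat\ell_t$ computed from the player's past, $r_t$, $\ell_{t,I_t}$ and fresh randomness. We call such an estimator *admissible* if, for every history and every $\ell_t\in[0,1]^K$,

- **(E1)** $\|\mathbb E_t\hat\ell_t-\ell_t\|\le\beta_t$ for a deterministic sequence $\beta_t=o(t^{-1/2})$;
- **(E2)** $\mathbb E_t[\|\hat\ell_t\|^2\mid I_t=i]\le C_0/w_{t,i}^2$ for all $i$ and a constant $C_0$.

The four uncapped estimators above are admissible. Some moment condition is needed, because an arbitrary update can be made unbiased by a huge correction on an event of tiny probability. Condition (E2) implies

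$$\mathbb E_t\|\hat\ell_t\|\le K\sqrt{C_0},\qquad \mathbb E_t\|\hat\ell_t\|^2\le C_0\sum_i 1/w_{t,i}.\tag{3}$$

## 3. Proposed Adversary and Estimator

### 3.1. General Idea

The usual analysis bounds the regret by a sum of terms depending on $\lambda_t$, and then replaces each term by its worst case. To make this tight, an adversary must hold $\lambda_t$ near a worst point $\lambda^*$. But estimation noise moves $\lambda_t$ by a constant amount over the horizon, and resampling hides this motion from the adversary.

We use the last played arm as a one-sample measurement of the player's distribution. Penalizing that arm makes any sustained deviation from $\phi(\lambda^*)$ costly. A policy with small regret must therefore stay near $\lambda^*$.

### 3.2. The Pinning Adversary

Fix $\lambda^*\in\mathbb R^K$, $p=\phi(\lambda^*)$, $\mu\in(0,1)$ and $0<\epsilon\le\min\{\mu,1-\mu\}$. The *pinning adversary* draws independent Bernoulli losses with mean vector

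$$\bar\ell_t=\mu\mathbf 1+\epsilon(e_{I_{t-1}}-p),\qquad \bar\ell_1=\mu\mathbf 1 .$$

Let $\mathcal R_p(T)=\sum_{t\le T}\mathbb E\langle w_t-p,\ell_t\rangle$. This is an average of regrets against single arms, so $\mathcal R_p(T)\le\mathcal R^*(T)$.

Given $\delta\in(0,1]$, call round $t$ *pinned* if $|\lambda_t-\lambda^*|\le\delta$. Let $N(T)$ be the expected number of unpinned rounds up to $T$.

Unless stated otherwise, constants $C$ may depend on $K$, $\mathcal D$, $c$, the estimator and $\lambda^*$, but not on $t$, $T$, $\epsilon$ or $\delta$.

**Lemma 1.** *If $\mathcal D$ is regular and the estimator satisfies (E2), then under the pinning adversary*

$$\mathcal R_p(T)\ge\epsilon\sum_{t\le T}\mathbb E\|w_t-p\|_2^2-C\epsilon\sqrt T,\qquad N(T)\le C_{\epsilon,\delta}\big(\mathcal R^*(T)+\sqrt T\big).$$

The proof is in Appendix B.

### 3.3. Centered Conditional Geometric Resampling

Subtracting a baseline from the loss reduces the variance. With resampling, however, it also makes the estimate unbounded below. We therefore center only those arms whose probability is certified to be large. Let $z_K$ solve $F(z_K)^{K-1}=1/2$, and let $n_t\ge1$ be deterministic integers.

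**Algorithm 1** Centered CGR, round $t$

1. Set $b_{t,i}=1/2$ if $\bar F(\underline\lambda_{t,i}+z_K)\ge t^{-1/4}$, and $b_{t,i}=0$ otherwise.
2. After playing $I_t$, run CGR I independently $n_t$ times. Let $W_t$ be the average of the resulting estimates of $1/w_{t,I_t}$.
3. Set $\hat\ell_t=b_t+(\ell_{t,I_t}-b_{t,I_t})W_te_{I_t}$.

For this estimator we write $\xi_t=w_{t,I_t}W_t$. For the estimators of Section 2.2 we set $b_t=0$.

**Lemma 2.** *Centered CGR is unbiased and admissible. It takes $O(n_tK\log K)$ expected time per round if sampling from $\mathcal D$ and evaluating $F$ have unit cost. Given the past and $I_t$, it satisfies $\mathbb E\xi_t^2\le1+1/n_t$ and $\mathbb E\xi_t^k\le e\,k!$. If $b_{t,i}=1/2$, then $w_{t,i}\ge t^{-1/4}/2$.*

*Proof.* The variable $\xi_t$ is an average of $n_t$ independent variables satisfying (1). This gives the moment bounds, unbiasedness and (E2). Each run uses at most $1+\log K$ trials in expectation, at cost $O(K)$ each. Finally, arm $i$ wins whenever $r_i>\underline\lambda_i+z_K$ and all other perturbations are at most $z_K$. Hence

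$$\phi_i(\lambda)\ge\tfrac12\bar F(\underline\lambda_i+z_K),\tag{4}$$

which gives the last claim. ∎

## 4. Regret Analysis

### 4.1. Regret Bounds

We begin with the existing estimators.

**Theorem 3.** *Let $\mathcal D$ be regular and fix $K\ge2$ and $c>0$. FTPL with IW, GR, CGR I or CGR II, without a cap, satisfies*

$$\lim_{T\to\infty}\frac{\mathcal R^*(T)}{\sqrt T}=\sup_{\lambda\in\mathbb R^K}\Big\{c\sum_i\big(2-q_i(\lambda)\big)\rho_i(\lambda)+\frac{P(\lambda)}c\Big\}.\tag{5}$$

To describe the best possible estimator, put $\Gamma_\kappa(c)=\sup_\lambda\{c\kappa S(\lambda)+P(\lambda)/c\}$.

**Theorem 4.** *Let $\mathcal D$ be regular and fix $K\ge2$ and $c>0$.*

1. *Every admissible estimator satisfies $\liminf_T\mathcal R^*(T)/\sqrt T\ge\Gamma_{1/4}(c)$.*
2. *Centered CGR with $n_t\equiv n$ satisfies $\limsup_T\mathcal R^*(T)/\sqrt T\le\Gamma_{(1+1/n)/4}(c)$. If $n_t\to\infty$, however slowly, then $\mathcal R^*(T)/\sqrt T\to\Gamma_{1/4}(c)$.*

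Call the infimum over $c$ of $\limsup_T\mathcal R^*(T)/\sqrt T$ the *tuned constant* of an estimator. By Theorem 4, the smallest tuned constant among admissible estimators is $\gamma_K=\inf_c\Gamma_{1/4}(c)$.

**Corollary 5.** *Let $\mathcal D$ be regular and put $v_K=\sqrt{S(0)P(0)}$.*

1. *The tuned constant equals $2\gamma_K$ for IW and lies in $[2\gamma_K,2\sqrt2\gamma_K]$ for GR, CGR I and CGR II. It is at most $\sqrt{1+1/n}\,\gamma_K$ for centered CGR with $n_t\equiv n$. For fixed $\mathcal D$, the tuned constant of GR divided by $\gamma_K$ tends to $2\sqrt2$ as $K\to\infty$.*
2. *We have $\gamma_K\ge v_K$. The tuned constant is at least $\sqrt{8-4/K}\,v_K$ for GR, and at least $\sqrt{6-2/K}\,v_K$ for CGR I and II.*
3. *We have $v_K\ge J_K\sqrt K$, where $J_K=\int_0^1u^{1/(K-1)}\sqrt{(1-u)/u}\,du\to\pi/2$.*
4. *For $\mathcal F_2$, $v_K^2=\frac{3\pi}2(K-1)(1-K^{-1/2})$ and $\gamma_K\le\Gamma_{1/4}(2/\sqrt3)\le\sqrt{3\pi K}$.*

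**Remark 1.** Since $\sqrt{3\pi}<\pi$, for large $K$ centered CGR with $\mathcal F_2$ and $n_t\to\infty$ has a smaller tuned constant than IW, GR or CGR with any regular perturbation. On the other hand, $v_K>2\sqrt K$ for $\mathcal F_2$ when $K\ge64$. For such $K$, no admissible estimator and no $c$ let FTPL with $\mathcal F_2$ match the bound of reduced-variance Tsallis-INF.

We next consider the cap. Define

$$a_K=\frac1{2\log\frac K{K-1}}\in\Big(\frac{K-1}2,\ \frac K2\Big).$$

**Theorem 6.** *Fix $K$, $c$ and $a>0$, and use the cap $G_t=\lceil a\log(t+1)\rceil$.*

1. *For any regular $\mathcal D$, capped GR and capped CGR I have $\mathcal R^*(T)=T^{1-o(1)}$.*
2. *For $\mathcal F_2$ and $K\ge4$, capped CGR II has $\mathcal R^*(T)=T^{1-a/(2a_K)+o(1)}$ if $a<a_K$. If $a>a_K$, it satisfies (5) with the same limit as uncapped CGR II.*

Neither centering nor the smaller cap costs the BOBW guarantee. The next bounds are not asymptotic.

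**Theorem 7.** *Let $\mathcal D=\mathcal F_2$. Use either centered CGR with any $n_t$, or CGR II with $K\ge4$ and the cap of Theorem 6 with $a\ge a_K$. For a constant $C$ depending only on $c$, and all $T$,*

$$\mathcal R(T)\le\begin{cases}C\sqrt{KT}&\text{in the adversarial setting},\\[2pt] C\Big(\sum_{i\ne i^*}\dfrac{\log T}{\Delta_i}+\dfrac K{\Delta_{\min}}\Big)&\text{in the stochastic setting}.\end{cases}$$

### 4.2. Proof Outline

The upper bounds start from a standard decomposition.

**Lemma 8.** *For regular $\mathcal D$, any estimates and any arm $j$,*

$$\sum_{t\le T}\langle w_t-e_j,\hat\ell_t\rangle\le\frac{P(0)}c+\sum_{t\le T}\Big(\frac{D(\lambda_t,\eta_t\hat\ell_t)}{\eta_t}+\frac{P(\lambda_t)}{2c\sqrt t}\Big).$$

The main step is a converse. Write $\tilde\ell_t=\hat\ell_t\,\mathbb 1\{\|\hat\ell_t\|\le t^{1/4}\}$.

**Lemma 9.** *Let $\mathcal D$ be regular and the estimator admissible. Fix $\lambda^*$, $\mu\in(0,1)$ and $s\ge0$. Suppose that*

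$$\mathbb E\big[\tilde\ell_t^\top H(\lambda^*)\tilde\ell_t\mid\mathcal H_t\big]\ge s$$

*whenever $t$ is large enough, $|\lambda_t-\lambda^*|$ is small enough, and the losses are independent Bernoulli variables with means close enough to $\mu$. Then*

$$\liminf_{T\to\infty}\mathcal R^*(T)/\sqrt T\ge cs+P(\lambda^*)/c .$$

The adversary in this lemma pins the policy for most of the horizon, which yields the term $cs$. It then gives one arm loss zero and all others loss one. The time the policy needs to move to that arm yields $P(\lambda^*)/c$.

For Theorem 6, the adversary instead pins the policy at a point where the cap hides more of one arm's loss than of another's. Appendices C–E contain the complete proofs.

## 5. Conclusion

Against adaptive adversaries, the stability–penalty analysis of FTPL with regular perturbations is asymptotically exact. This determines both the cost of resampling and the largest gain available from an admissible estimator. The same adversary gives the threshold for the cap of CGR II.

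Several questions remain. For $\mathcal F_2$ we have not evaluated $\gamma_K$ in closed form, and our explicit bounds on it differ by a factor tending to $\sqrt2$. Our lower bounds do not cover oblivious adversaries. Finally, Algorithm 1 starts centering only when $t$ is of order $K^4$, so we claim no gain at short horizons, and we prove no improvement of the stochastic constant.

## A. Details of Related Work

CGR has been carried over to semi-bandits (Chen & Honda, 2025), graph feedback (Lee & Yoo, 2026) and adaptive learning rates (Lee et al., 2026). The last work lowers the cap in selected rounds, whereas Theorem 6 concerns caps depending only on $t$. Sato & Ito (2025) discuss how estimated probabilities worsen the constant in upper bounds for EXP3. Riou & Honda (2026) obtain the exact asymptotic regret of Tsallis-INF in two-armed stochastic bandits. We know of no earlier matching bounds on the adversarial constant of FTPL with resampling.

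Gravin et al. (2017) found the exact worst-case regret of multiplicative weights under full information. Their adversaries also have a long balanced phase followed by a phase favoring one expert. There the adversary controls the algorithm's state directly. Here the state is noisy and hidden, which is why Lemma 1 is needed.

Lemma 1 applies the self-bounding idea (Wei & Luo, 2018; Zimmert & Seldin, 2021) to a lower bound. The potential $\Phi$ and the use of hazard rates follow Abernethy et al. (2015). The thresholded baseline $1/2$ is due to Zimmert & Lattimore (2019), and averaging several resampling runs appears in the experiments of Honda et al. (2023). The rank bound and the case distinction in Appendix D.3 also come from Honda et al. (2023).

## B. Proofs of Lemmas on the Potential and Pinning

**Lemma 10.** *For regular $\mathcal D$, the following hold.*

- *(a) $\Phi$ is convex and $C^2$. The matrix $H$ is uniformly continuous, $H\mathbf 1=0$, and $H_{ij}<0$ for $i\ne j$. Consequently $H_{ii}\le\sum_{j\ne i}H_{jj}$, and $\|Hx\|_1\le2\sum_jH_{jj}|x_j-u|$ for every real $u$.*
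- *(b) $H_{ii}(\lambda)\le A\phi_i(\lambda)/(1+\underline\lambda_i)$. In particular, $\operatorname{tr}H\le A$.*
- *(c) If $\max_jx_j-x_i\le s$, then $\phi_i(\lambda+x)\le e^{As}\phi_i(\lambda)$.*
- *(d) $\Phi(\lambda)\ge-\lambda_j$ for every $j$, and $0\le P(\lambda)\le P(0)=\Phi(0)$.*

*Proof.* (a) The function $\Phi$ is an expected maximum of affine functions, with gradient $-\phi$. Differentiating $\phi_i=\int f(z+\lambda_i)\prod_{k\ne i}F(z+\lambda_k)\,dz$ gives, for $j\ne i$,

$$-H_{ij}=\int f(z+\lambda_i)f(z+\lambda_j)\prod_{k\ne i,j}F(z+\lambda_k)\,dz>0 .$$

This is uniformly continuous because $f\le A$, $F$ is Lipschitz, and translation is continuous in $L^1$. Shift invariance of $\phi$ gives $H_{ii}=\sum_{j\ne i}|H_{ij}|$, and the remaining claims follow.

(b), (c) Put $Z_i=\lambda_i+\max_{j\ne i}(r_j-\lambda_j)$. Then

$$\phi_i=\mathbb E\bar F(Z_i),\qquad H_{ii}=\mathbb Ef(Z_i).\tag{6}$$

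Since $\max\{Z_i,0\}\ge\underline\lambda_i$, regularity gives (b). The shift in (c) lowers $Z_i$ by at most $s$, and $\bar F(z-s)\le e^{As}\bar F(z)$.

(d) We have $\Phi(\lambda)\ge\mathbb E(r_j-\lambda_j)-\mathbb Er_1=-\lambda_j$. Averaging with weights $\phi_j$ gives $P\ge0$. The upper bound follows from $r_I\le\max_ir_i$. ∎

### B.1. Proof of Lemma 1

We prove a weighted version that is needed later. Let $\psi:\mathbb R^K\to[0,1]$ be $C^1$, shift invariant, and constant for large $|\lambda|$. Put $v=\psi\cdot(\phi-p)$.

By Lemma 10(a,b), $\|Hx\|_1\le2A\|x\|$ and $\|H(\lambda)\lambda\|_1\le2\sum_jH_{jj}\underline\lambda_j\le2A$. Thus $v$ is Lipschitz, and $\|v(u\lambda)-v(\lambda)\|\le C|\log u|$ for $u>0$. For $t\ge2$ we have

$$\lambda_t=\sqrt{1-1/t}\,(\lambda_{t-1}+\eta_{t-1}\hat\ell_{t-1}),$$

so (3) gives $\mathbb E\|v(\lambda_t)-v(\lambda_{t-1})\|\le C/\sqrt t$. Using $\langle v,\mathbf 1\rangle=0$ and then $\mathbb E[e_{I_{t-1}}\mid\mathcal H_{t-1}]=w_{t-1}$, we obtain

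$$\begin{aligned}\mathbb E\big[\psi(\lambda_t)\langle w_t-p,\ell_t\rangle\big]&=\epsilon\,\mathbb E\langle v(\lambda_t),e_{I_{t-1}}-p\rangle\\&\ge\epsilon\,\mathbb E\big[\psi(\lambda_{t-1})\|w_{t-1}-p\|_2^2\big]-C\epsilon/\sqrt t .\end{aligned}\tag{7}$$

For $t=1$ the left side is zero. Summing with $\psi\equiv1$ proves the first claim, since the missing term for $t=T$ is at most $2\epsilon$.

For the second claim, let $V(\lambda)=D(\lambda^*,\lambda-\lambda^*)$. This function is shift invariant, vanishes at $\lambda^*$, and has gradient $p-\phi$. By Lemma 10(a), it is strictly convex modulo shifts. Compactness of the sphere and convexity give $c_\delta>0$ with

$$V(\lambda)\ge c_\delta|\lambda-\lambda^*|\qquad\text{whenever }|\lambda-\lambda^*|\ge\delta .$$

Convexity also gives $V(\lambda)\le\langle p-\phi(\lambda),\lambda-\lambda^*\rangle\le\|p-\phi(\lambda)\|_1|\lambda-\lambda^*|$. Therefore

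$$|\lambda-\lambda^*|\ge\delta\ \Longrightarrow\ \|\phi(\lambda)-p\|_1\ge c_\delta .\tag{8}$$

Combine this with the first claim and $\mathcal R_p(T)\le\mathcal R^*(T)$. ∎

### B.2. Bounded Test Functions

An admissible estimator may make rare, very large jumps. We therefore work with bounded functions in place of $\Phi$.

A *test function* is a shift-invariant $C^2$ function $U\ge0$ that is constant on $\{|\lambda|\ge R_0\}$ for some $R_0$. Put

$$Q_t=U(\lambda_t+\eta_t\hat\ell_t)-U(\lambda_t)-\eta_t\langle\nabla U(\lambda_t),\hat\ell_t\rangle,\qquad Q'_t=U(\lambda_{t+1})-U\big(\sqrt{1+1/t}\,\lambda_{t+1}\big).$$

**Lemma 11.** *Assume (E2). For every $\tau$,*

$$\sum_{t<\tau}\Big(\langle\nabla U(\lambda_t),\hat\ell_t\rangle+\frac{Q_t+Q'_t}{\eta_t}\Big)\le\frac{U(\lambda_\tau)}{\eta_\tau}.\tag{9}$$

*Moreover, $|Q'_t|\le C/t$, and $\mathbb E_t|Q_t|\le C_R\eta_t^2$ whenever $|\lambda_t|\le R$. Uniformly over all histories, $\mathbb E_t|Q_t|=o(\eta_t)$. The constants may depend on $U$.*

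*Proof.* The summand in (9) equals $(U(\lambda_{t+1})-U(\lambda_t))/\eta_t$. Summation by parts gives (9), because $U\ge0$ and $1/\eta_t$ increases.

The bound on $Q'_t$ holds because $\langle\nabla U(\lambda),\lambda\rangle$ is bounded. The Hessian of $U$ is bounded, so (3) and (4) give the bound on $Q_t$ when $|\lambda_t|\le R$.

If $|\lambda_t|>R\ge2R_0$, then $\nabla U(\lambda_t)=0$ and $|Q_t|\le C\,\mathbb 1\{\eta_t|\hat\ell_t|\ge R/2\}$. Markov's inequality and (3) give $\mathbb E_t|Q_t|\le C\eta_t/R$. Thus $\mathbb E_t|Q_t|/\eta_t\le C_R\eta_t+C/R$ for all histories. Let $t\to\infty$ and then $R\to\infty$. ∎

## C. Proofs of the Lower Bounds

### C.1. Proof of Lemma 9

We may assume that the lower limit is finite, and restrict $T$ to a subsequence attaining it. Take $\epsilon$ and $\delta$ small enough for the hypothesis to apply, and consider the pinning adversary. By Lemma 1, both $\sum_{t\le T}\mathbb E\|w_t-p\|_2^2$ and $N(T)$ are $O(\sqrt T)$. This has two consequences.

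First, for every deterministic sequence $\alpha_t\to0$,

$$\sum_{t\le T}\alpha_t\,\mathbb P(t\text{ is unpinned})=o(\sqrt T).\tag{10}$$

Second, there is a deterministic $\tau=\tau(T)\in[(1-2\epsilon)T,(1-\epsilon)T]$ with $\mathbb E\|w_\tau-p\|_2^2\to0$. By (8), $|\lambda_\tau-\lambda^*|\to0$ in probability.

For each arm $j$, let adversary $j$ follow the pinning rule before round $\tau$ and use $\ell_t=\mathbf 1-e_j$ from then on. Write $\mathbb E^j$ for expectation under it. Averaging its regret against arm $j$ with weights $p_j$ gives

$$\mathcal R^*(T)\ge\mathcal R_p(\tau-1)+\sum_jp_j\sum_{t=\tau}^T\mathbb E^j[1-w_{t,j}].\tag{11}$$

**The first phase.** Choose a smooth $g$ with $0\le g'\le1$ that is the identity on $[0,1]$ and constant on $[2,\infty)$. With $V$ as in Appendix B.1, $U=g\circ V$ is a test function. It satisfies

$$\nabla U=g'(V)(p-\phi),\qquad U(\lambda^*)=0,\qquad\nabla U(\lambda^*)=0,\qquad\nabla^2U(\lambda^*)=H(\lambda^*).$$

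With $\psi=1-g'(V)$,

$$\langle w_t-p,\ell_t\rangle=-\langle\nabla U(\lambda_t),\ell_t\rangle+\psi(\lambda_t)\langle w_t-p,\ell_t\rangle .$$

Apply (7) to the second term, and (E1) and (9) to the first. Since $\mathbb EU(\lambda_\tau)\to0$ by bounded convergence,

$$\mathcal R_p(\tau-1)\ge\sum_{t<\tau}\frac{\mathbb E[Q_t+Q'_t]}{\eta_t}-C\epsilon\sqrt T-o(\sqrt T).\tag{12}$$

If round $t+1$ is pinned, then $|Q'_t|\le C(\delta+1/t)/t$, because $\nabla U$ is Lipschitz and vanishes at $\lambda^*$. By Lemma 11 and (10), the terms $Q'_t$ therefore contribute at least $-C\delta\sqrt T-o(\sqrt T)$. Likewise, the terms $Q_t$ from unpinned rounds contribute $o(\sqrt T)$.

Now let $t$ be pinned and put $x=\eta_t\hat\ell_t$. Below, $\omega(\delta)$ denotes quantities that tend to zero with $\delta$.

- If $|x|\le\sqrt\delta$, Taylor's theorem gives $Q_t\ge\frac12x^\top H(\lambda^*)x-\omega(\delta)|x|^2$.
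- If $|x|>\sqrt\delta$, then $U\ge0$ gives $Q_t\ge-C\delta^2-C\delta|x|\ge-C\sqrt\delta\,|x|^2$.

For large $t$, the event $\|\hat\ell_t\|\le t^{1/4}$ falls under the first case. Also $H(\lambda^*)$ is positive semidefinite, and $\mathbb E_t\|\hat\ell_t\|^2\le C$ in pinned rounds by (3) and (4). The hypothesis thus gives

$$\mathbb E[Q_t\mid\mathcal H_t]\ge\tfrac12\eta_t^2\,(s-\omega(\delta))$$

in all sufficiently late pinned rounds. Since $\sum_{t<\tau}\eta_t/2=c\sqrt\tau+O(1)$, (10) and (12) yield

$$\mathcal R_p(\tau-1)\ge cs\sqrt\tau-\big(C\epsilon+\omega(\delta)+o(1)\big)\sqrt T.\tag{13}$$

**The second phase.** Fix $j$ and $L>0$. Put $m=\lfloor L/\eta_\tau\rfloor$, which is at most $T-\tau$ for large $T$. Under adversary $j$, for $0\le k\le m$,

$$\eta_\tau\hat L_{\tau+k}=\lambda_\tau+k\eta_\tau(\mathbf 1-e_j)+\eta_\tau\sum_{t=\tau}^{\tau+k-1}(\hat\ell_t-\ell_t).$$

Stop at the first $t\ge\tau$ with $|\lambda_t|>|\lambda^*|+L+1$. Before that time, the summands have bounded conditional second moments and conditional means $o(1)$. Since $m\eta_\tau^2\to0$, Doob's inequality shows that the last term tends to zero in probability, uniformly up to and including the stopping time.

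Also $\eta_{\tau+m}/\eta_\tau\to1$. Hence $|\lambda_{\tau+k}-(\lambda^*-k\eta_\tau e_j)|\to0$ in probability, uniformly over the same range. In particular, the probability of stopping by round $\tau+m$ tends to zero. The terms $1-w_{t,j}$ are nonnegative, so a Riemann sum gives

$$\liminf_T\ \eta_\tau\sum_{t=\tau}^T\mathbb E^j[1-w_{t,j}]\ge\int_0^L\big(1-\phi_j(\lambda^*-ue_j)\big)du=\Phi(\lambda^*)+L-\Phi(\lambda^*-Le_j).$$

As $L\to\infty$, dominated convergence gives $\Phi(\lambda^*-Le_j)-L\to-\lambda_j^*$. The right side thus tends to $\Phi(\lambda^*)+\lambda_j^*$, whose $p$-average is $P(\lambda^*)$.

Combining this with (11) and (13),

$$\liminf_T\frac{\mathcal R^*(T)}{\sqrt T}\ge\sqrt{1-2\epsilon}\,\Big(cs+\frac{P(\lambda^*)}c\Big)-C\epsilon-\omega(\delta).$$

Let $\delta$ and $\epsilon$ tend to zero. ∎

### C.2. Lower Bounds in Theorems 3 and 4

Fix any $\lambda^*$ and write $H^*=H(\lambda^*)$. Let the losses be independent Bernoulli variables with means $\bar\ell_i$.

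**Theorem 3.** We have

$$\mathbb E[\tilde\ell_t^\top H^*\tilde\ell_t\mid\mathcal H_t]=\sum_i\bar\ell_i\frac{H^*_{ii}}{w_{t,i}}\,\mathbb E\big[\xi_t^2\,\mathbb 1\{\xi_t\le w_{t,i}t^{1/4}\}\mid\mathcal H_t,I_t=i\big].$$

By (1), the last expectation is $2-q_i(\lambda_t)-o(1)$, uniformly for $\lambda_t$ near $\lambda^*$.

Each $q_i$ is upper semicontinuous. Indeed, $\sigma_i(\lambda)\le\sigma_i(\lambda^*)$ near $\lambda^*$, and $(1-F^\sigma)/\sigma=\int_F^1u^{\sigma-1}du$ decreases in $\sigma$. Taking $\mu$ close to one, Lemma 9 therefore applies to every nonnegative $s<\sum_i(2-q_i(\lambda^*))\rho_i(\lambda^*)$. Take the supremum over $s$ and $\lambda^*$.

The same argument applies with a cap $G_t\to\infty$, provided (E1) holds. The cap truncates $\xi_t$ at $q_iG_t\ge w_{t,i}G_t$, which changes its second moment by $o(1)$ near $\lambda^*$. ∎

**Theorem 4(1).** For $y\in\{0,1\}$, let $u_i(y)$ be the conditional mean of $\hat\ell_t$ given $\mathcal H_t$, $I_t=i$ and $\ell_{t,i}=y$. It does not depend on the unobserved losses. Hence $\mathbb E_t\hat\ell_t=\sum_iw_{t,i}u_i(\ell_{t,i})$ for binary $\ell_t$. Applying (E1) at $\ell_t=e_i$ and at $\ell_t=0$ and subtracting gives

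$$w_{t,i}\big(u_i(1)-u_i(0)\big)=e_i+o(1).$$

Let $\tilde u_i(y)$ be the corresponding means of $\tilde\ell_t$. By (E2), $\tilde u_i(y)=u_i(y)+O(t^{-1/4})$ for $\lambda_t$ near $\lambda^*$. Thus $d_i:=\tilde u_i(1)-\tilde u_i(0)=e_i/w_{t,i}+o(1)$.

Given $\mathcal H_t$, the arm $I_t$ is independent of $\ell_t$. Jensen's inequality gives

$$\begin{aligned}\mathbb E[\tilde\ell_t^\top H^*\tilde\ell_t\mid\mathcal H_t]&\ge\sum_iw_{t,i}\Big(\bar\ell_i\,\tilde u_i(1)^\top H^*\tilde u_i(1)+(1-\bar\ell_i)\,\tilde u_i(0)^\top H^*\tilde u_i(0)\Big)\\&\ge\sum_iw_{t,i}\,\bar\ell_i(1-\bar\ell_i)\,d_i^\top H^*d_i\\&=\sum_i\bar\ell_i(1-\bar\ell_i)\frac{H^*_{ii}}{w_{t,i}}+o(1).\end{aligned}$$

So Lemma 9 applies with $\mu=1/2$ and every nonnegative $s<S(\lambda^*)/4$. Take the supremum over $s$ and $\lambda^*$. ∎

### C.3. Lower Bounds in Theorem 6

Let $\lambda^*$ have distinct coordinates, so that every $q_i$ is continuous at $\lambda^*$. Suppose arms $j,k$ and a number $\theta$ satisfy $1-q_k(\lambda^*)<\theta<1-q_j(\lambda^*)$. We claim that

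$$\mathcal R^*(T)\ge\frac1C\sum_{t\le T}\theta^{G_t}-C\sqrt T.\tag{14}$$

Choose $\theta'<\theta$ and $\delta$ such that $1-q_k\le\theta'$ and $1-q_j\ge\theta$ in pinned rounds. Use the pinning adversary with $\mu=1/2$ and $\epsilon=1/4$. In this proof, $C$ may depend on these choices. Capped estimators satisfy (E2), so Lemmas 1 and 11 apply.

Take a test function with $\nabla U=e_k-p$ on $\{|\lambda-\lambda^*|\le\delta\}$. One is obtained by multiplying $\langle e_k-p,\lambda\rangle$ by a smooth shift-invariant cutoff and adding a constant. Lemma 11 gives

$$\sum_{t\le T}\mathbb E\langle\nabla U(\lambda_t),\hat\ell_t\rangle\le C\big(\sqrt T+N(T)\big).$$

By (3), replacing $\nabla U(\lambda_t)$ by $e_k-p$ in unpinned rounds changes the sum by at most $CN(T)$. Hence

$$\sum_{t\le T}\mathbb E\langle p-e_k,\hat\ell_t\rangle\ge-C\big(\sqrt T+N(T)\big).$$

All mean losses are at least $1/4$. By (2), in all sufficiently late pinned rounds,

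$$\mathbb E\big[\langle p-e_k,\ell_t-\hat\ell_t\rangle\mid\mathcal H_t\big]\ge\frac{p_j}4\theta^{G_t}-(\theta')^{G_t}\ge\frac{p_j}8\theta^{G_t}.$$

In every round this conditional expectation is at least $-1$. Also $\mathcal R_p(T)\ge-C\sqrt T$ by Lemma 1. The regret against arm $k$ therefore gives

$$\mathcal R^*(T)\ge\mathcal R_p(T)+\sum_{t\le T}\mathbb E\langle p-e_k,\ell_t\rangle\ge\frac{p_j}8\sum_{t\le T}\theta^{G_t}-C\big(\sqrt T+N(T)\big).$$

Substituting $N(T)\le C(\mathcal R^*(T)+\sqrt T)$ and rearranging proves (14).

The sum in (14) is at least $\theta\,T(T+1)^{-a\log(1/\theta)}$. Now take $\lambda^*=u\cdot(1,2,\dots,K)$.

- For GR and CGR I, $q_1\to1$ and $q_K\to0$ as $u\to\infty$. With $(j,k)=(K,1)$, $\theta$ can be arbitrarily close to one. Together with $\mathcal R^*(T)\le T$, this proves part 1.
- For CGR II, $q_1\to1/K$ and $q_K\to1$ as $u\downarrow0$. With $(j,k)=(1,K)$, $\theta$ can be arbitrarily close to $1-1/K$. If $a<a_K$, then $1-a/(2a_K)>1/2$, and (14) gives $\mathcal R^*(T)\ge T^{1-a/(2a_K)-o(1)}$. ∎

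## D. Proofs of the Upper Bounds

### D.1. Regret Decomposition and Stability

*Proof of Lemma 8.* By the definition of $D$,

$$\frac{\Phi(\eta_t\hat L_{t+1})-\Phi(\lambda_t)}{\eta_t}=-\langle w_t,\hat\ell_t\rangle+\frac{D(\lambda_t,\eta_t\hat\ell_t)}{\eta_t}.$$

The map $u\mapsto u\Phi(L/u)$ is convex with derivative $P(L/u)$. Hence

$$\frac{\Phi(\lambda_{t+1})}{\eta_{t+1}}-\frac{\Phi(\eta_t\hat L_{t+1})}{\eta_t}\le\frac{\sqrt{t+1}-\sqrt t}c\,P(\lambda_{t+1}).$$

Sum both relations, and use $\Phi(\lambda_{T+1})/\eta_{T+1}\ge-\hat L_{T+1,j}$ and $\Phi(\lambda_1)=P(\lambda_1)$. The total penalty is $c^{-1}\sum_{t\le T+1}(\sqrt t-\sqrt{t-1})P(\lambda_t)$. Finally, $\sqrt t-\sqrt{t-1}\ge1/(2\sqrt t)$, $\sqrt{T+1}-\sum_{t\le T}1/(2\sqrt t)\le1$, and $P\le P(0)$. ∎

The next lemma covers IW, GR and CGR, capped or not, and centered CGR. We drop the index $t$ from $\lambda,\eta,\ell,b,w,\xi$. On the event $I_t=i$, put

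$$y=\frac{\eta(\ell_i-b_i)\xi}{w_i},\qquad h_i=\max_{u\in[0,1]}H_{ii}(\lambda+\eta b+uye_i).$$

**Lemma 12.** *For every arm $k$, with $C$ depending only on $A$ and $c$,*

$$\frac{\mathbb E_tD(\lambda,\eta\hat\ell_t)}{\eta^2}\le\max_{u\in[0,1]}\sum_{j:\,b_j\ne b_k}H_{jj}(\lambda+u\eta b)+\sum_i\frac{(\ell_i-b_i)^2}{2w_i}\,\mathbb E_t\big[\xi^2h_i\mathbb 1\{y\ge-1\}\mid I_t=i\big]+\frac Ct .$$

*Proof.* With $\lambda'=\lambda+\eta b$,

$$D(\lambda,\eta\hat\ell_t)=D(\lambda,\eta b)+\langle\phi(\lambda)-\phi(\lambda'),ye_{I_t}\rangle+D(\lambda',ye_{I_t}).$$

The first two terms vanish if $b=0$. Otherwise the estimator is centered CGR, and $\mathbb E_t[ye_{I_t}]=\eta(\ell-b)$. Convexity gives $D(\lambda,\eta b)\le\eta\langle\phi(\lambda)-\phi(\lambda'),b\rangle$. So these two terms have total expectation at most

$$\eta\langle\phi(\lambda)-\phi(\lambda'),\ell\rangle\le\eta^2\max_{u\in[0,1]}\|H(\lambda+u\eta b)\,b\|_1 .$$

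Lemma 10(a), centered at $b_k$, bounds this by $\eta^2$ times the first term of the claim.

Taylor's theorem gives $D(\lambda',ye_i)\le y^2h_i/2$. It remains to bound the contribution of the event $y<-1$. This event requires $b_i=1/2$. Then $w_i\ge t^{-1/4}/2$ by Lemma 2, and $\xi>2w_i/\eta\ge t^{1/4}/c$. There are at most $2t^{1/4}$ such arms, and $h_i\le A$. By the eighth-moment bound, their total contribution is at most $Ct^{1/4}\cdot t^{1/4}\cdot t^{-6/4}=C/t$. ∎

### D.2. Upper Bounds in Theorems 3 and 4

Apply Lemma 12 with $k$ a minimizer of $\lambda$. Its first term is zero unless the estimator is centered. In that case $b_k=1/2$ for large $t$, and the arms with $b_j=0$ have $\underline\lambda_j$ above a deterministic threshold tending to infinity. By Lemma 10(b), the first term is $o(1)$ uniformly.

Fix $R>1+c$ and split the arms into two groups.

- Suppose $\underline\lambda_i>R$. If $y\ge-1$, the vector $x=\eta b+uye_i$ satisfies $\max_jx_j-x_i\le1+c$. Lemma 10(b,c) gives $h_i/w_i\le Ae^{A(1+c)}/(R-c)$.
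- Suppose $\underline\lambda_i\le R$. Then $w_i$ is bounded below by (4). Since $H$ is bounded and uniformly continuous and $\xi$ has bounded moments, $\mathbb E_t[\xi^2h_i\mid I_t=i]/w_i\le\rho_i(\lambda)\,\mathbb E_t[\xi^2\mid I_t=i]+o(1)$ uniformly. For centered CGR, these arms have $b_i=1/2$ once $t$ is large, so $(\ell_i-b_i)^2\le1/4$.

Let $t\to\infty$ and then $R\to\infty$. Uniformly over histories and losses,

$$\frac{\mathbb E_tD(\lambda_t,\eta_t\hat\ell_t)}{\eta_t}\le\frac c{2\sqrt t}\times\begin{cases}\sum_i(2-q_i(\lambda_t))\rho_i(\lambda_t)+o(1)&\text{for IW, GR and CGR},\\[2pt]\frac14(1+1/n_t)S(\lambda_t)+o(1)&\text{for centered CGR}.\end{cases}\tag{15}$$

The first case also holds with a cap. For unbiased estimators, substitute (15) into Lemma 8, take expectations, and use $\sum_{t\le T}1/(2\sqrt t)\le\sqrt T$. Together with Appendix C.2, this proves Theorems 3 and 4. ∎

### D.3. Proofs of Theorem 6(2) and Theorem 7

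Here $\mathcal D=\mathcal F_2$. For capped CGR II with $K\ge4$, (2) and $q_i\ge1/K$ bound the bias of each coordinate by $(1-1/K)^{G_t}\le t^{-a/(2a_K)}$. The bias is downward. Hence, for any arm $j$,

$$\langle w_t-e_j,\ell_t-\mathbb E_t\hat\ell_t\rangle\le(1-w_{t,j})\,t^{-a/(2a_K)}.\tag{16}$$

If $a<a_K$, then Lemma 8, (15) and (16) give $\mathcal R^*(T)=O(T^{1-a/(2a_K)})$, matching Appendix C.3. If $a>a_K$, then (E1) holds and (16) sums to $o(\sqrt T)$, so Appendices C.2 and D.2 give (5). This completes the proof of Theorem 6.

We turn to Theorem 7. For the rest of this subsection, $C$ depends only on $c$.

**Estimates for $\mathcal F_2$.** Let $m_i(\lambda)=\mathbb E[1/r_i\mid I=i]$. A winning arm has $r_i\ge\underline\lambda_i$, so $m_i\le1/\underline\lambda_i$. If $\lambda_i$ is the $k$-th smallest coordinate, with ties broken arbitrarily, then $m_i\le\frac12\sqrt{\pi/k}$. This is Lemma 5 of Honda et al. (2023), restated as Lemma 11 of Chen et al. (2025), where $m_i$ is written $I_{i,4}/I_{i,3}$. Therefore

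$$\sum_im_i\le\sqrt{\pi K}.\tag{17}$$

The mean of $\mathcal F_2$ is $\sqrt\pi$, and $\max_ir_i$ is distributed as $\sqrt K\,r_1$. Thus $P(0)=\sqrt\pi(\sqrt K-1)$.

Put $\chi(z)=\mathbb E[r_1^{-1}\mathbb 1\{r_1>z\}]$, so that $\mathbb E\chi(Z_i)=\phi_im_i$. With $z_+=\max\{z,0\}$, we have $f(z)\le C(1+z_+)^{-3}$ and $\chi(z)\ge(1+z_+)^{-3}/C$. Hence $f(z')\le C\chi(z)$ whenever $z'\ge z-1-c$. By (6),

$$H_{ii}(\lambda+x)\le C\phi_i(\lambda)m_i(\lambda)\qquad\text{if }\max_jx_j-x_i\le1+c.\tag{18}$$

**Adversarial setting.** Let $X_t=\mathbb E_tD(\lambda_t,\eta_t\hat\ell_t)/\eta_t+P(\lambda_t)/(2c\sqrt t)$. Lemma 12, (17) and (18) give $X_t\le C\sqrt{K/t}$. The bias term is zero for centered CGR, and at most $1/\sqrt t$ for capped CGR II by (16). Lemma 8 gives the bound.

**Stochastic setting.** Let $\mathcal E_t$ be the event $\sum_{i\ne i^*}\underline\lambda_{t,i}^{-2}\le1$, with $0^{-2}=\infty$.

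Outside $\mathcal E_t$, we have $\sum_{i\ne i^*}(1+\underline\lambda_{t,i})^{-2}\ge1/4$. Arm $i^*$ loses if $r_{i^*}\le1$ and some other arm has $r_i>1+\underline\lambda_{t,i}$. Thus $1-w_{t,i^*}\ge e^{-1}(1-e^{-1/4})$, and

$$X_t\le C\sqrt{K/t}\,(1-w_{t,i^*}).$$

On $\mathcal E_t$, we have $\underline\lambda_{t,i^*}=0$ and $\underline\lambda_{t,i}\ge1$ for $i\ne i^*$. For every arm $i$,

$$w_{t,i}=\int_0^\infty\frac{2}{(z+\underline\lambda_{t,i})^3}\exp\Big(-\sum_j\frac1{(z+\underline\lambda_{t,j})^2}\Big)dz\ge\frac{e^{-2}}{(1+\underline\lambda_{t,i})^2},$$

by restricting the integral to $z\ge1$. So $w_{t,i^*}\ge e^{-2}$, and $m_i\le1/\underline\lambda_{t,i}\le2e\sqrt{w_{t,i}}$ for $i\ne i^*$.

Apply Lemma 12 with $k=i^*$. By (18), its first term and the terms with $i\ne i^*$ total at most $C\sum_{i\ne i^*}m_i$. For the term $i=i^*$ there are two cases.

- If $|y|\le1$, then Lemma 10(a) and (18) give $h_{i^*}\le C\sum_{j\ne i^*}m_j$.
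- If $y>1$, then $\xi>\sqrt t/(ce^2)$. By the fourth-moment bound, this event contributes at most $C/t$.

The penalty satisfies

$$P(\lambda_t)=\mathbb E_r[r_I-r_{i^*}]\le\sum_{i\ne i^*}\mathbb E_r\big[r_i\mathbb 1\{r_i\ge\underline\lambda_{t,i}\}\big]\le\sum_{i\ne i^*}\frac2{\underline\lambda_{t,i}} .$$

Thus $X_t\le Ct^{-1/2}\big(\sum_{i\ne i^*}\sqrt{w_{t,i}}+1/t\big)$ on $\mathcal E_t$. Including (16), Lemma 8 gives

$$\mathcal R(T)\le C\sqrt K+C\sum_{t\le T}\mathbb E\Big[\sum_{i\ne i^*}\sqrt{\frac{w_{t,i}}t}+\sqrt{\frac Kt}\,(1-w_{t,i^*})\Big].$$

We have $C\sqrt{w_{t,i}/t}\le\Delta_iw_{t,i}/4+C^2/(\Delta_it)$. Also $C\sqrt{K/t}\le\Delta_{\min}/4$ once $t\ge16C^2K/\Delta_{\min}^2$, and the last term contributes $O(K/\Delta_{\min})$ before that time. Since $\mathcal R(T)=\sum_{t,i}\Delta_i\mathbb Ew_{t,i}$, the right side is at most

$$\tfrac12\mathcal R(T)+O\Big(\sum_{i\ne i^*}\frac{\log T}{\Delta_i}+\frac K{\Delta_{\min}}\Big).$$

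Rearranging finishes the proof. ∎

## E. Proof of Corollary 5

**Part 1.** We have $\Gamma_\kappa(c)=\sqrt\kappa\,\Gamma_1(c\sqrt\kappa)$, so $\inf_c\Gamma_\kappa(c)=2\sqrt\kappa\,\gamma_K$. With $1\le2-q_i\le2$ and Theorems 3 and 4, this gives all the claims for fixed $K$.

For GR, $\sum_i(2-q_i)\rho_i=2S-\operatorname{tr}H\ge2S-A$. Since $\Gamma_2(c)\ge2cS(0)$, the limit (5) is at least

$$\Gamma_2(c)-cA\ge\Big(1-\frac A{2S(0)}\Big)\Gamma_2(c).$$

For every $x\ge0$ we have $P(0)\le x+K\,\mathbb E(r_1-x)_+$. The finite mean therefore gives $P(0)=o(K)$. By part 3, $S(0)\to\infty$, which proves the claim as $K\to\infty$.

**Part 2.** We use $\inf_c\{c\kappa S(0)+P(0)/c\}=2\sqrt\kappa\,v_K$. Evaluating the suprema at $\lambda=0$ gives $\kappa=1/4$ for $\gamma_K$ and $\kappa=2-1/K$ for GR. For CGR I and II, take $\lambda=u\cdot(1,\dots,K)$ with $u\downarrow0$. Then $q_i\to i/K$ and $\rho_i\to S(0)/K$, which gives $\kappa=2-(K+1)/(2K)$.

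**Part 3.** We have $S(0)=K^2(K-1)\int f^2F^{K-2}$ and $P(0)=\int(F-F^K)$. By the Cauchy–Schwarz inequality and the substitution $u=F^{K-1}$,

$$v_K\ge K\sqrt{K-1}\int f\sqrt{F^{K-1}(1-F^{K-1})}=\frac{K}{\sqrt{K-1}}\,J_K\ge J_K\sqrt K .$$

Monotone convergence gives $J_K\to\int_0^1\sqrt{(1-u)/u}\,du=\pi/2$.

**Part 4.** For $\mathcal F_2$,

$$\int f^2F^{K-2}=\int_0^\infty4z^{-6}e^{-K/z^2}dz=\tfrac32\sqrt\pi\,K^{-5/2}.$$

Together with $P(0)=\sqrt\pi(\sqrt K-1)$, this gives $v_K^2$.

Finally, $-f'(z)\le3f(z)/z$ for $z>0$, so $f\le3\chi$ and $\rho_i\le3m_i$ by (6). Thus $S\le3\sqrt{\pi K}$ by (17), and

$$\Gamma_{1/4}(c)\le\Big(\frac{3c}4+\frac1c\Big)\sqrt{\pi K}.$$

At $c=2/\sqrt3$ the right side equals $\sqrt{3\pi K}$. ∎
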